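# The cost of multilevel computer experiments whose output is a maximum

Claude

*Autonomous unpublished manuscript*

## Abstract

Multilevel emulators usually fit the differences between consecutive fidelity levels separately and add the fits. This is efficient when the differences are small in a smoothness norm. Many outputs, such as the maximum height of a tsunami wave, are maxima of competing peaks, and their kinks move from level to level. We determine the minimax simulation cost of emulating such an output, up to logarithmic factors, in every $L^p$ norm.

We assume finitely many $C^s$ peaks ($s\ge2$) on $d$ inputs, which cross transversally and converge in $C^s$. A run of accuracy $\eta$ costs $\eta^{-\rho}$, only the maximum is observed, and runs are allowed in a neighbourhood of the domain. Uniform accuracy $\varepsilon$ then costs $\varepsilon^{-e}$, with $e=\max\{\rho,\,d/s,\,(\rho+d-1)/s\}$, for the best sequential strategy, which we construct. Among strategies that fit the levels separately, including the MLASCE method of Ehara and Guillas with any kernels and allocation score, the best exponent is $\max\{d/s,\ \rho+(d-1)/s\}$. On fixed designs the two exponents become $\max\{\rho,(\rho+d)/s\}$ and $\rho+d/s$. The last is the exponent of a single-level experiment.

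## 1 Introduction

A computer experiment replaces an expensive simulator by an emulator fitted to a limited number of runs. When several resolutions are available, cheap runs can take over much of the work. The usual arrangement, going back to Kennedy and O'Hagan [10], writes the finest output as the coarsest one plus a sum of increments. Ehara and Guillas [5] based on it their multilevel adaptive sequential design of computer experiments (MLASCE). This method fits a Gaussian process to each increment and uses a score to decide which level to run next. For uniform tensor grids, their Theorem 3 bounds the error and leads to an allocation of runs.

The theory has since been developed through the stacking designs of Sung et al. [15], the fixed-budget designs of Chen and Tuo [4], and the complexity theorem of Salatovic, Teckentrup and Krumscheid [14]. Multilevel collocation [16] has the same structure, and Zaytsev and Burnaev [17] gave a minimax analysis for stationary Gaussian levels on infinite grids. These analyses assume that the increments are small in a smoothness norm, or are stationary Gaussian processes. The benefit of several levels is then that the exponents of the solver and of the interpolation combine through a maximum instead of a sum.

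The realistic test case in [5] is the maximum wave height at a gauge. An output of this kind has a kink wherever two crests tie. Discretization changes the crest heights, so the kink sits at a different place at each level. The increments are then small, but their slopes are not. We ask how much of the multilevel benefit survives, and how far one can improve on MLASCE for such outputs.

We answer this for finitely many smooth peaks that cross transversally, and we make two contributions. First, we find the optimal cost exponent over all strategies, for both sequential and fixed designs. It contains a term with no counterpart for smooth outputs, because a coarse solver can hide part of a peak under its competitor. Secondly, we find the optimal exponent among strategies that fit the levels separately. In the uniform norm it is strictly worse whenever $d\ge2$ and $\rho>1/s$. This loss cannot be repaired by better kernels, better point selection within a level, or a better score. To our knowledge, no matching bounds were known for either question.

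Several tools are borrowed. Detecting a kink by second differences and extrapolating from one side is the subcell resolution of Harten [9], analysed in [1]. Adaptive sampling near singularities is studied at a single fidelity in [3, 13]. Refining the solver only near a threshold is the selective refinement of [6, 8], where the distance to the threshold can be read from the output. A margin condition for maxima appears in [7]. Our lower bounds use classical bump constructions [2, 12] and rectangle arguments in the spirit of communication complexity [11].

Section 2 describes the simulators and the strategies. Section 3 states and proves the main theorem. Section 4 treats the tensor grids of [5], and Section 5 gives examples. Two proofs are placed in the appendices.

## 2 Multilevel emulation of a maximum: background and multi-fidelity context

### 2.1 Simulators with competing peaks

Errors are measured on $\mathbb D=[0,1]^d$, in the norm $\|\cdot\|_p$ of $L^p(\mathbb D)$ with $1\le p\le\infty$. The simulators can be run on $Q=[-1,2]^d$, which prevents a peak from hiding behind the boundary. The lower bounds remain valid if runs are confined to $\mathbb D$.

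Fix integers $s,M\ge2$ and numbers $\rho>0$ and $0<\mu\le1/8$. Let $\|f\|_{C^s}$ be the largest supremum over $Q$ of a partial derivative of $f$ of order at most $s$. Constants, including those in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $d,s,M,\rho,\mu,p$. The accuracy $\varepsilon$ is always taken small enough.

A simulator consists of peaks $u_{l,j}$ on $Q$, for levels $l=0,1,\dots$ and $j=1,\dots,M$, with limits $u_j$. Its outputs, target and increments are
$$
y_l=\max_j u_{l,j},\qquad y=\max_j u_j,\qquad \delta_0=y_0,\qquad \delta_l=y_l-y_{l-1}.
$$

**Condition 1.** $\|u_j\|_{C^s}\le1$ and $\|u_{l,j}-u_j\|_{C^s}\le2^{-l}$ for all $l$ and $j$.

**Condition 2 (margin $\mu$).** For $x\in Q$, put $J(x)=\{j:u_j(x)\ge y(x)-\mu\}$. For each $j\in J(x)$ there is a unit vector $v$ such that $\partial_v(u_j-u_{j'})(x)\ge\mu$ for all $j'\in J(x)\setminus\{j\}$.

For two peaks, Condition 2 says that $|\nabla(u_1-u_2)|\ge\mu$ wherever $|u_1-u_2|\le\mu$. In general it holds for some $\mu>0$, by compactness, if the gradients of tied maximal peaks are affinely independent.

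The difficulty is already visible for $y_l=(x_1-\frac12-2^{-l})_+$. The increment $\delta_l$ has height $2^{-l}$, but it has slope one at every level.

### 2.2 Sequential design and level-wise emulators

A run at level $l$ and input $x$ costs $t_l=2^{\rho l}$. We let it return $y_0(x),\dots,y_l(x)$. Since costs are geometric, this convention changes total costs by at most a constant factor. Individual peaks are never observed, and only runs are charged.

A **sequential** strategy chooses the level and input of each run from the earlier results. A strategy with a **fixed design** chooses all of them in advance. Either may be randomized. We call a strategy **joint** when its emulator $\hat y$ may be any function of the results.

**Definition 1.** A **level-wise** strategy with budget $T$ has one procedure for each level $l$ with $t_l\le T$.

1. Procedure $l$ makes only level-$l$ runs and chooses each input from its own earlier results.
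2. When stopped after $N_l$ runs, it returns a function $\hat\delta_l$ that depends only on those runs.
3. The emulator is $\hat y=\sum_l\hat\delta_l$.

In the sequential case, a scheduler that sees all results decides which procedure runs next and when to stop. The procedures and the scheduler may share a random seed.

MLASCE is a sequential level-wise strategy. Its point selection and hyperparameter estimation at a level use only that level's data, and its score acts as the scheduler.

For each type of strategy, let $T(\varepsilon)$ be the infimum of the budgets with which some strategy of that type achieves $\mathbb E\|y-\hat y\|_p\le\varepsilon$ on every simulator satisfying Conditions 1 and 2.

## 3 Optimal usage of computational resources

**Theorem 1.** *We assume the following conditions.*

1. *The simulators are all those that satisfy Conditions 1 and 2, with $s,M\ge2$ and $0<\mu\le1/8$.*
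2. *Runs are made in $Q$ at cost $t_l=2^{\rho l}$, and errors are measured in $L^p(\mathbb D)$, $1\le p\le\infty$.*
3. *$\kappa=d-1$ for sequential designs and $\kappa=d$ for fixed designs.*

*Then $T(\varepsilon)=\varepsilon^{-e}$ up to factors bounded by a power of $\log(1/\varepsilon)$, where*
$$
e=\max\Big\{\rho,\ \frac ds,\ \frac{\rho+\kappa}{s+1/p}\Big\}\qquad\text{for joint strategies,}
$$
$$
e=\max\Big\{\rho,\ \frac ds,\ \frac{\rho+\kappa}{s+1/p},\ \frac{\rho+\kappa/s}{1+1/p}\Big\}\qquad\text{for level-wise strategies.}
$$
*The lower bounds hold for randomized strategies, and the upper bounds are attained by deterministic ones.*

The first two terms are the familiar ones for smooth outputs. The third is the cost of seeing the part of a peak that coarse levels hide. The fourth is the cost of locating the kink again at an expensive level, because the cheap levels cannot pass on its position.

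### 3.1 Error analysis: lower bounds

We begin with an auxiliary lemma of Assouad type.

**Lemma 2.** *Let $b$ be uniform on $\{0,1\}^n$, and let $E_1,\dots,E_n\subset\mathbb D$ be disjoint sets of volume $v$. Suppose that on $E_i$ a function $R_b$ depends only on $b_i$, and that its two versions differ by at least $\alpha$ at every point of $E_i$. Let $\hat R$ be computed by reading bits of $b$ one at a time.*

*(a) If at most $n/2$ bits are read on average, then $\mathbb E\|R_b-\hat R\|_p\ge\frac\alpha8(nv)^{1/p}$.*

*(b) If at most $n/2$ bits are always read, then $\|R_b-\hat R\|_p<\frac\alpha2(nv/8)^{1/p}$ has probability at most $e^{-n/16}$.*

*Proof.* Guess $b_i$ by taking the version closer to $\hat R$ in $L^p(E_i)$. If $D\ge1$ guesses are wrong, then
$$
\|R_b-\hat R\|_p\ge\tfrac\alpha2(Dv)^{1/p}\ge\tfrac\alpha2(nv)^{1/p}D/n .
$$
Given everything that was read, the unread bits are independent and uniform. In case (a) this gives $\mathbb ED\ge n/4$. In case (b), Hoeffding's inequality gives $\mathbb P(D<n/8)\le e^{-n/16}$. ∎

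Fix a smooth $\chi:\mathbb R\to[0,1]$ supported in $(0,1)$ and equal to one on $[\frac14,\frac34]$. Let $h$ be a negative power of two. Given $n$ dyadic cubes of side $h$ in $\mathbb D$, put
$$
\phi_b=a\sum_{i=1}^n b_i\psi_i,\qquad a=c_1h^s .
$$
Here $\psi_i$ is the tensor product of $\chi$ scaled to cube $i$, and $c_1$ is so small that $\|\phi_b\|_{C^s}\le1/16$. On the *core* of cube $i$, the concentric cube of side $h/2$, we have $\phi_b=ab_i$.

The *column* at $\theta\in h\mathbb Z\cap[0,1)$ consists of the $n=h^{1-d}$ cubes with $\theta\le x_1\le\theta+h$. A strategy makes at most $T/t_{k+1}$ runs above level $k$. For a fixed design we may also choose the least visited of the $1/h$ columns. In both cases we obtain:

> **(★)** If $T\le\frac12t_{k+1}h^{-\kappa}$, there is a column whose interior receives, on average, at most $n/2$ runs above level $k$.

In the constructions below, peaks that are not mentioned equal $-1$, and $u_{l,j}=u_j$ unless stated otherwise. Either one peak dominates everywhere, or $u_1=0$ and $\partial_1u_2\ge1/8$. Condition 2 therefore holds.

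*Proof of the lower bounds in Theorem 1.* Suppose that a strategy with budget $T$ achieves accuracy $\varepsilon$.

**First term.** Take $u_1=\pm2\varepsilon$, with $u_{l,1}=0$ whenever $2^{-l}\ge2\varepsilon$. The two simulators must be distinguished, so $T\ge(2\varepsilon)^{-\rho}$.

**Second term.** Take $u_1=\phi_b$, using all $h^{-d}$ cubes, with $a\asymp C\varepsilon$ for a large constant $C$. Each run costs at least one and reads at most one bit. Lemma 2(a), applied to the cores, gives $T\ge h^{-d}/2\gtrsim\varepsilon^{-d/s}$.

**Third term.** Let $h=2^{-k}$, and suppose that $T\le\frac12t_{k+1}h^{-\kappa}$. Use the column given by (★), and take
$$
u_1=0,\qquad u_2=\frac{x_1-\theta}4+\phi_b,\qquad u_{l,2}=u_2-h\quad(l\le k).
$$
On the column, $0\le u_2<h$. Hence $y=u_2$ there, while $y_l=0$ for $l\le k$. Runs at levels $l\le k$ are thus independent of $b$, and any other run reads at most one bit. Lemma 2(a) gives
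$$
\varepsilon\gtrsim a(nh^d)^{1/p}\asymp h^{s+1/p}.
$$
This is false if $h^{s+1/p}\asymp C\varepsilon$ with $C$ large. For that $h$ we conclude
$$
T\gtrsim h^{-\rho-\kappa}\asymp\varepsilon^{-(\rho+\kappa)/(s+1/p)}.
$$

**Fourth term.** Now let the strategy be level-wise. For a column at $\theta$, a function $\xi$ with $\|\xi\|_{C^s}\le\min\{2^{-k},1/16\}$, and bits $b$, define
$$
g_b=\frac{x_1-\theta-h/2}{4}+\phi_b,\qquad u_1=0,\qquad u_2=g_b+\xi,\qquad u_{l,2}=g_b\quad(l\le k). \tag{1}
$$
Levels $l\le k$ see $b$ but not $\xi$. Where $\xi$ is changed from $0$ to $a$, the target changes by
$$
R_b=(g_b+a)_+-(g_b)_+ .
$$
Let $E_i$ be the part of the $i$th core on which $-5a\le x_1-\theta-h/2\le-3a$. For small $h$, its volume is $v=2a(h/2)^{d-1}$. On $E_i$ we have $R_b\le a/4$ if $b_i=0$, and $R_b\ge3a/4$ if $b_i=1$. So Lemma 2 applies with $\alpha=a/2$ and $nv\asymp a$.

Consider a fixed design. Let $k$ be the largest integer with $2^{-k}\ge a$, suppose that $T\le\frac12t_{k+1}h^{-d}$, and use the column given by (★). Run the strategy with the same seed on $\xi\equiv a$ and on $\xi\equiv0$, and subtract the two emulators.

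The procedures $l\le k$ cancel. The difference is therefore computed from runs above level $k$ alone, which read at most $n/2$ bits on average. It approximates $R_b$ with expected error at most $2\varepsilon$, so Lemma 2(a) gives $\varepsilon\gtrsim a^{1+1/p}$. Choosing $a^{1+1/p}\asymp C\varepsilon$ with $C$ large, we conclude
$$
T\gtrsim a^{-\rho-d/s}\asymp\varepsilon^{-(\rho+d/s)/(1+1/p)}.
$$

In the sequential case the cheap procedures need not cancel, since the scheduler may stop them at different times. Appendix A shows that this costs only logarithmic factors. ∎

### 3.2 Locating the kinks

Call a family $f=(f_1,\dots,f_M)$ *regular* if $\|f_j\|_{C^s}\le2$ and Condition 2 holds with $\mu/2$ in place of $\mu$. The family $(u_j)_j$ is regular. So is $(u_{l,j})_j$ whenever $2^{-l}\le\mu/(4\sqrt d)$. Put
$$
F=\max_jf_j,\qquad \Gamma_j=f_j-\max_{j'\ne j}f_{j'},\qquad G=\max_j\Gamma_j .
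$$
Thus $G$ is the gap between the two highest peaks. The functions $\Gamma_j$ and $G$ are Lipschitz with constant $4\sqrt d$. Let $Q'=[-\frac12,\frac32]^d$ and $Q''=[-\frac14,\frac54]^d$.

**Lemma 3.** *There are positive constants $A,C_1,c,K$ and $r_0\le\mu/32$ such that every regular family has the following properties.*

*(i) The set $\{x\in Q:G(x)\le\gamma\}$ has volume $O(\gamma)$.*

*(ii) Let $W\subset Q'$ be a cube with centre $z$ and side $r\le r_0$, and let $|\tilde F-F|\le r$. Say that $W$ passes the test with $\tilde F$ if*
$$
\tilde F(z+Are_i)+\tilde F(z-Are_i)-2\tilde F(z)\le5r,\qquad i=1,\dots,d .
$$
*If $W$ passes, then $G\ge4r$ on $W$. If it fails, then $G\le C_1r$ on $W$.*

*(iii) If $x\in Q''$ and $\Gamma_j(x)\ge-\mu/4$, there is a unit vector $v$ such that, for all $0<r\le r_0$,*
$$
\Gamma_j\ge\min\{\Gamma_j(x),\mu/8\}+cr\quad\text{on the ball }B(x+rv,cr)\subset Q'.
$$

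*(iv) Let $h\le r_0/K$ be a power of two, and let $x\in Q''$ satisfy $\Gamma_j(x)\ge-4h$. Then one of the balls in (iii) contains a dyadic cube of side $h$, contained in $B(x,Kh)$, on which $\Gamma_j>C_1h$.*

The proof is in Appendix B. We now derive three building blocks.

Give each dyadic cube $W$ a tensor grid of $s^d$ equispaced *nodes*, and let $I_W$ be tensor polynomial interpolation at them. If $W$ has side $h$, Taylor's theorem gives
$$
|f-I_Wf|\lesssim\|f\|_{C^s}h^s\quad\text{within distance }O(h)\text{ of }W. \tag{2}
$$
Ties between cubes are broken by a fixed ordering.

**A single-level emulator.** For a regular family and $x\in\mathbb D$, let $\mathcal E_hF(x)$ be the maximum of $I_WF(x)$ over the dyadic cubes $W\subset B(x,Kh)$ of side $h$ that pass the test with $F$. By (ii), $F$ is a single peak on each such cube. By (iv), one of them carries a peak that is maximal at $x$. Hence
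$$
|F-\mathcal E_hF|\lesssim h^s. \tag{3}
$$
This uses $O(1)$ evaluations per cube.

**Stages.** From now on $G$ and $\Gamma_j$ refer to the limiting family $(u_j)_j$. Fix $l_0$ with $2^{-l_0}\le\min\{r_0,\mu/(4\sqrt d)\}$.

At stage $l_0$, test all dyadic cubes of side $2^{-l_0}$ in $Q'$ with $y_{l_0}$. At stage $m>l_0$, test with $y_m$ the children of the cubes that failed at stage $m-1$. Let $\Omega_m$ be the union of the closed cubes that have passed by stage $m$, with $\Omega_m=\emptyset$ for $m<l_0$. For $m\ge l_0$, part (ii) gives
$$
Q'\cap\{G>C_12^{-m}\}\subset\Omega_m\subset\{G\ge4\cdot2^{-m}\}. \tag{4}
$$
The cubes tested at stage $m$ lie in $\{G\lesssim2^{-m}\}$, so by (i) they have total volume $O(2^{-m})$. On each connected component of $\Omega_m$, one and the same peak is maximal for $y$ and for all $y_l$ with $l\ge m$. We write $j(w)$ for the maximal peak at $w\in\Omega_m$.

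**Increments of a peak.** Let $L$ be the largest integer with $2^{-L}\ge\varepsilon$. Write $\lfloor t\rfloor_2$ for the largest power of two not exceeding $t$, and set
$$
c_0=\min\{2^{-l_0},r_0/K\},\qquad H_l=\lfloor c_0(2^l\varepsilon)^{1/s}\rfloor_2\quad(l\le L).
$$
Fix an integer $k_0\ge0$ with $2^{k_0}\ge C_1/4$.

Let $w\in\Omega_m\cap Q''$ and $m+k_0<l\le L$. By (iii) and (4), all the balls attached to $w$ and $j(w)$ lie in $\Omega_{m+k_0}$. Together with $w$ they form a connected set. By (iv), the component of $w$ in $\Omega_{m+k_0}$ therefore contains a dyadic cube $W\subset B(w,KH_l)$ of side $H_l$.

Such a cube can be found from the test results alone. Choose one and put $D_{l,w}=I_W\delta_l$. On $W$, the increment $\delta_l$ equals $u_{l,j(w)}-u_{l-1,j(w)}$, whose $C^s$ norm is at most $3\cdot2^{-l}$. By (2),
$$
\big|D_{l,w}-(u_{l,j(w)}-u_{l-1,j(w)})\big|\lesssim\varepsilon\quad\text{within distance }O(H_l)\text{ of }w. \tag{5}
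$$

### 3.3 Algorithm for joint strategies

The idea is to use, at each input, the cheapest level that already has the correct peak on top.

**Preparation.** Let $m_*$ be the largest integer with $2^{-m_*(s+1/p)}\ge\varepsilon$. For $l_0\le m\le m_*$, put $h_m=\lfloor c_0(2^{m/p}\varepsilon)^{1/s}\rfloor_2$. Then $h_m\le\min\{2^{-m},H_m\}$ and $h_{m_*}\asymp2^{-m_*}$. For small $\varepsilon$ we also have $m_*+k_0\le L$.

**Step 1.** Carry out stages $l_0,\dots,m_*+k_0$.

**Step 2.** Split each cube that passed at a stage $m\le m_*$ into dyadic cubes of side $h_m$. Run level $m+k_0$ at their nodes.

**Step 3.** For $l_0\le l\le L$, run level $l$ at the nodes of all dyadic cubes of side $H_l$ in $Q'$.

**Output.** For $w\in\Omega_{m_*}\cap Q''$, let $m=m(w)$ be the first stage with $w\in\Omega_m$. Let $V\ni w$ be a cube of side $h_m$ from Step 2, and put
$$
P_w=I_Vy_{m+k_0}+\sum_{l=m+k_0+1}^{L}D_{l,w}.
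$$
For $x\in\mathbb D\cap\Omega_{m_*}$, set $\hat y(x)=P_x(x)$. For other $x\in\mathbb D$, set
$$
\hat y(x)=\max\{P_w(x):w\in\Omega_{m_*},\ |w-x|\le K2^{-m_*}\}.
$$

*Proof of the joint upper bounds in Theorem 1.* By (2), (5) and $2^{-L}<2\varepsilon$,
$$
|P_w-u_{j(w)}|\lesssim h_{m(w)}^s+L\varepsilon\quad\text{within distance }O(h_{m(w)})\text{ of }w.
$$
This bounds the error on $\Omega_{m_*}$.

Let $x\notin\Omega_{m_*}$. Every $w$ in the maximum has $G(w)\lesssim2^{-m_*}$. So $m(w)\ge m_*-O(1)$ by (4), and $h_{m(w)}\asymp2^{-m_*}$. By (iv) and (4), one of these $w$ carries a peak that is maximal at $x$. Hence $|y(x)-\hat y(x)|\lesssim h_{m_*}^s+L\varepsilon$.

The term $h_m^s\lesssim2^{m/p}\varepsilon$ thus occurs on a set of volume $O(2^{-m})$. Summing over $m$ gives $\|y-\hat y\|_p\lesssim L\varepsilon$.

To obtain a fixed design, make every run that Steps 1–3 could request. The cubes used at stage $m$ then fill volume $O(1)$ instead of $O(2^{-m})$. In both cases the cost is at most a constant times
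$$
\sum_{m=l_0}^{m_*+k_0}2^{m(\rho+\kappa)}+\sum_{m=l_0}^{m_*}2^{m(\rho+\kappa-d)}h_m^{-d}+\sum_{l=l_0}^{L}2^{\rho l}H_l^{-d}.
$$
Up to constants each sum is geometric, so it is at most $O(L)$ times its larger end term. The end terms are bounded by $\varepsilon^{-d/s}$, $\varepsilon^{-\rho}$ and $2^{m_*(\rho+\kappa)}\asymp\varepsilon^{-(\rho+\kappa)/(s+1/p)}$. Replacing $\varepsilon$ by a small multiple of $\varepsilon/\log(1/\varepsilon)$ finishes the proof. ∎

### 3.4 Algorithm for level-wise strategies

*Proof of the level-wise upper bounds in Theorem 1.* Procedures with $l<l_0$ or $l>L$ return zero. Procedure $l_0$ returns $\mathcal E_{H_{l_0}}y_{l_0}$, with error $O(\varepsilon)$ and cost $O(\varepsilon^{-d/s})$.

Let $l_0<l\le L$ and $\eta=2^{-l}$. Define
$$
\beta=\begin{cases}\varepsilon\eta^{-1/p}&\text{if }\eta^{1+1/p}\ge\varepsilon,\\ (\varepsilon/\eta)^p&\text{otherwise.}\end{cases}
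$$
The second case does not occur for $p=\infty$. In both cases,
$$
\min\{\beta,\eta\}\,\max\{\beta,\eta\}^{1/p}=\varepsilon,\qquad \beta\le\varepsilon/\eta. \tag{6}
$$
Put $h=\lfloor c_0\beta^{1/s}\rfloor_2\le H_l$ and $m=\min\{\log_2(1/h),\,l-k_0-1\}$.

Using its own level-$l$ runs, procedure $l$ carries out the stages up to $m+k_0$ and the level-$l$ part of Step 3. On $\Omega_m$ it returns $\hat\delta_l(x)=D_{l,x}(x)$, with error $O(\varepsilon)$ by (5). Off $\Omega_m$ we have $G\lesssim2^{-m}\asymp\max\{h,\eta\}$, and there are two cases.

*Case 1: $m=l-k_0-1$.* Then $\beta\lesssim h\lesssim\eta$. Return $\mathcal E_hy_l-\mathcal E_hy_{l-1}$. By (3), the error is $O(\beta)$ on a set of volume $O(\eta)$. By (6), its $L^p$ norm is $O(\varepsilon)$.

*Case 2: $m<l-k_0-1$.* Then $h=2^{-m}>\eta$. For each $w\in\Omega_m$ with $|w-x|\le Kh$, put $U_w=I_Vy_{l-1}$, where $V\subset\Omega_m$ is a dyadic cube of side $h$ containing $w$. Return
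$$
\hat\delta_l(x)=\max_w\,(U_w+D_{l,w})(x)-\max_wU_w(x).
$$
A peak that is maximal at $x$ for level $l-1$ or $l$ has $\Gamma_j(x)\ge-4\eta\ge-4h$. By (iv) and (4), it occurs among the $j(w)$. So (2) and (5) bound the error by $O(\beta+\varepsilon)$. The error is also $O(\eta)$, because $|\delta_l|$ and all the $|D_{l,w}(x)|$ are $O(\eta)$.

Finally, suppose that $G(x)\ge C(\eta+\beta)$ with $C$ large. Then both maxima are attained at points $w$ that carry the maximal peak at $x$. The value $\hat\delta_l(x)$ lies between the two corresponding values $D_{l,w}(x)$, so the error is $O(\varepsilon)$. By (i) and (6), the $L^p$ error in Case 2 is therefore $O(\varepsilon)$.

Summing over levels gives $\|y-\hat y\|_p\lesssim L\varepsilon$.

It remains to count runs. The stages take $O(Lh^{-\kappa})$ runs, and Step 3 takes $O(H_l^{-d})$. The cubes of side $h$ that are used fill volume $O(\max\{h,\eta\})$. A fixed design again makes every run that could be requested. Thus procedure $l$ costs at most $O(L)$ times
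$$
\eta^{-\rho}H_l^{-d}+\eta^{-\rho}\beta^{-d/s}\max\{\beta^{1/s},\eta\}^{d-\kappa}.
$$
The first term was bounded in Section 3.3. The logarithm of the second is piecewise affine in $\log\eta$, so its maximum over $\varepsilon\le\eta\le1$ is attained at an end point or a break point. These points and the values there are:

| Point | Value |
|---|---|
| $\eta=1$ | $\varepsilon^{-d/s}$ |
| $\eta=\beta^{1/s}=\varepsilon^{1/(s+1/p)}$ | $\varepsilon^{-(\rho+\kappa)/(s+1/p)}$ |
| $\eta=\beta=\varepsilon^{1/(1+1/p)}$ | $\varepsilon^{-(\rho+\kappa/s)/(1+1/p)}$ |
| $\eta=\varepsilon$, when $p<\infty$ | $\varepsilon^{-\rho}$ |

Summing over $l$ and rescaling $\varepsilon$ as before completes the proof. ∎

**Remark 1.** The single-level emulator $\mathcal E_{H_0}y_L$ has error $O(\varepsilon)$ at cost $O(\varepsilon^{-\rho-d/s})$. In the uniform norm, and up to logarithms, a level-wise strategy therefore saves nothing over it on a fixed design. With a sequential design it saves at most a factor $\varepsilon^{-1/s}$.

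**Remark 2.** If the peaks are recorded separately, one can interpolate each $u_{l,j}-u_{l-1,j}$ on cubes of side $H_l$, sum over levels, and take the maximum last. This gives the smooth exponent $\max\{\rho,d/s\}$. For $p=\infty$, discarding the peaks raises the optimal sequential exponent exactly when $1<\rho<(d-1)/(s-1)$.

## 4 The special case of a uniform tensor grid

The level-wise procedures of Section 3.4 use $y_l$ and $y_{l-1}$ separately. In Section 4 of [5], only their difference is used, and it is sampled on a uniform tensor grid. In that setting the smoothness of the peaks is of no help at the kink.

**Proposition 4.** *Let $\hat y=\sum_l\hat\delta_l$, where each $\hat\delta_l$ is any function of the values of $\delta_l$ on a prescribed tensor grid with $N_l^{1/d}$ points per axis. If $\|y-\hat y\|_p\le\varepsilon$ for all simulators satisfying Conditions 1 and 2, then*
$$
\sum_lN_lt_l\gtrsim\varepsilon^{-(\rho+d)/(1+1/p)}.
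$$
*This holds even if the peaks are known to be affine.*

*Proof.* Let $a$ be small, and let $k$ be the largest integer with $2^{-k}\ge a$. Suppose that $N_{k+1}^{1/d}+1\le1/(8a)$. Then the grid of level $k+1$ misses a slab $\theta-8a<x_1<\theta$ with $8a\le\theta\le1$.

Put $g=(x_1-\theta)/4$. For $\zeta,\xi\in\{0,a\}$, take
$$
u_1=0,\qquad u_2=g+\zeta+\xi,\qquad u_{l,2}=g+\zeta\quad(l\le k).
$$
The only increments that can be nonzero are
$$
\delta_0=(g+\zeta)_+,\qquad \delta_{k+1}=(g+\zeta+\xi)_+-(g+\zeta)_+ .
$$
The first does not depend on $\xi$. Outside the slab, the second does not depend on $\zeta$. So $\hat y$ is a function of $\zeta$ plus a function of $\xi$, and its mixed difference over the four simulators vanishes.

The mixed difference of $y$ is $(g+2a)_+-2(g+a)_++g_+$, whose $L^p$ norm is of order $a^{1+1/p}$. This norm must be at most $4\varepsilon$, which is false if $a^{1+1/p}=C\varepsilon$ with $C$ large. For that $a$ we obtain $N_{k+1}t_{k+1}\gtrsim a^{-d-\rho}$. ∎

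## 5 Examples

### 5.1 Example 1: the size of the gaps

A second-order solver in two space dimensions and time has $\rho=3/2$. With $d=3$ inputs and $s=2$, the cost exponents are as follows.

| Strategy | $p=\infty$ | $p=2$ |
|---|---|---|
| Peaks recorded separately | $3/2$ | $3/2$ |
| Joint, sequential | $7/4$ | $3/2$ |
| Joint, fixed design | $9/4$ | $9/5$ |
| Level-wise, sequential (a lower bound for MLASCE) | $5/2$ | $5/3$ |
| Level-wise, fixed design | $3$ | $2$ |
| Increments on tensor grids (lower bound) | $9/2$ | $3$ |

The tsunami solver in [5] is first order, which corresponds to $\rho=3$. With $d=3$ and $s=2$, the four uniform exponents of Theorem 1 are then $3$, $3$, $4$ and $9/2$, in the order of the table. For $p=2$ all four equal $3$, so the gaps depend on the norm. We do not claim that this particular code satisfies Conditions 1 and 2.

### 5.2 Example 2: peaks without a margin

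Condition 2 cannot be dropped. Take $u_1=0$ and $u_2=\phi_b$, using all $h^{-d}$ cubes, and let $u_{l,2}=\phi_b-a$ whenever $2^{-l}\ge a$. Condition 1 holds, but every such level returns zero. Lemma 2(a), with $a\asymp C\varepsilon$, shows that every strategy then costs at least a constant times $\varepsilon^{-\rho-d/s}$, in every $L^p$ norm.

## 6 Conclusions

For maxima of finitely many smooth, transversal peaks, Theorem 1 gives the cost exponent of multilevel emulation and separates the value of sequential design from the value of sharing information between levels. In the uniform norm, with $d\ge2$ and $\rho>1/s$, the cost of MLASCE can be improved by a power of $1/\varepsilon$ beyond anything that a level-wise method achieves. The algorithm of Section 3.3 obtains this gain by letting cheap runs locate the kinks for the expensive ones. No strategy has a better exponent.

The results are worst-case statements about simulation cost. We have not determined the logarithmic factors, and we do not claim that MLASCE attains the level-wise optimum. Crests that merge or degenerate as the input varies are outside our model.

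## Appendix A. The sequential level-wise lower bound in Theorem 1

For $d=1$ the fourth term is at most $\rho$, so let $d\ge2$. We may assume that $T\le\varepsilon^{-\rho-d}$, since otherwise there is nothing to prove.

The scheduler affects the emulator only through the vector $(N_l)_l$. There are $O(\log(1/\varepsilon))$ levels and each $N_l\le T$. So this vector takes at most $2^\Lambda$ values, for an integer $\Lambda\asymp\log^2(1/\varepsilon)$. We use more choices of $\xi$ than these values can describe.

Let $q$ be a power of two with $2\Lambda+3\le q\lesssim\Lambda$. Choose $h$ so that $a=c_1h^s$ satisfies $a^{1+1/p}\asymp Cq\varepsilon$, with $C$ large. For $\sigma\in\{0,1\}^q$, put
$$
\xi_\sigma(x)=a\sum_{r=0}^{q-1}\sigma_r\,\chi(qx_2-r).
$$
Then $\|\xi_\sigma\|_{C^s}\le C_2aq^s$, which tends to zero with $\varepsilon$. Let $k$ be the largest integer with $2^{-k}\ge C_2aq^s$. Use the simulators (1) with $\theta=0$ and $\xi=\xi_\sigma$, and let $b$ and $\sigma$ be independent and uniform.

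By Markov's inequality, we can fix the seed so that the error is at most $2\varepsilon$ for at least half of the pairs $(b,\sigma)$. There is then a single vector $(N_l)_l$ and a set $\mathcal S$ of pairs, of density at least $2^{-\Lambda-1}$, on which the scheduler chooses this vector and the error is at most $2\varepsilon$.

Write $\mathcal S_\sigma=\{b:(b,\sigma)\in\mathcal S\}$. By the Cauchy–Schwarz inequality, the average density of $\mathcal S_\sigma\cap\mathcal S_{\sigma'}$ over all $\sigma,\sigma'$ is at least $2^{-2\Lambda-2}$. The diagonal $\sigma=\sigma'$ contributes at most $2^{-q}\le2^{-2\Lambda-3}$. Hence there are $\sigma\ne\sigma'$ with
$$
\mathbb P(b\in\mathcal S_\sigma\cap\mathcal S_{\sigma'})\ge2^{-2\Lambda-3}. \tag{7}
$$

After exchanging them if necessary, there is an $r$ with $\sigma_r=1$ and $\sigma'_r=0$. On the slab $\frac14\le qx_2-r\le\frac34$, the two targets differ by exactly $R_b$. For small $\varepsilon$ we have $h\le1/(4q)$, so this slab contains $n'=n/(2q)$ cubes of the column.

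For any $b$, run each procedure $l$ for exactly $N_l$ runs on both simulators. Let $\hat R$ be the difference of the two emulators on the slab, and set $\hat R=0$ elsewhere. The procedures $l\le k$ cancel, so computing $\hat R$ reads at most $2T/t_{k+1}$ bits of $b$. On the event in (7), $\hat R$ is within $4\varepsilon$ of $R_b$ in $L^p$ of the slab.

Suppose that $2T/t_{k+1}\le n'/2$. Condition on the bits outside the slab, and apply Lemma 2(b) to the remaining $n'$ bits and the restriction of $R_b$ to the slab. The error threshold in that lemma is
$$
\frac a4\Big(\frac{n'v}{8}\Big)^{1/p}\gtrsim\frac{a^{1+1/p}}{q},
$$
which exceeds $4\varepsilon$ when $C$ is large. So the event in (7) has probability at most $e^{-n'/16}$. Since $n'$ grows like a power of $1/\varepsilon$, up to logarithms, this contradicts (7). Therefore
$$
T>\tfrac14n't_{k+1}\gtrsim q^{-1-s\rho}\,a^{-\rho-(d-1)/s}\gtrsim\varepsilon^{-\frac{\rho+(d-1)/s}{1+1/p}}\log^{-O(1)}(1/\varepsilon).\qquad∎
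$$

## Appendix B. Proof of Lemma 3

Put $\lambda=\mu/(2\sqrt d)$. If $G(x)\le\mu/2$, the margin condition applies to the two highest peaks at $x$. Their difference $g$ then satisfies $|\partial_ig(x)|\ge\lambda$ for some $i$. The first and second partial derivatives of any difference of two peaks are bounded by $4$.

**(i)** It suffices to consider $\gamma\le\mu/2$, and to bound the volume of $\{|g|\le\gamma,\ |\partial_ig|\ge\lambda\}$ for each pair of peaks and each $i$. Cut each line in direction $e_i$ into $O(1)$ segments of length at most $\lambda/8$. On a segment that meets the set, $|\partial_ig|\ge\lambda/2$ throughout. So $|g|\le\gamma$ holds on a part of length at most $4\gamma/\lambda$. Fubini's theorem gives the claim.

**(ii)** Take $A=(2d+15)/\lambda$, and choose $r_0$ with $2A^2r_0\le1$ and $(2d+4)r_0\le\mu/2$. Replacing $F$ by $\tilde F$ changes a second difference by at most $4r$. Also, $G$ differs from $G(z)$ by at most $2dr$ on $W$.

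If $G(z)>4\sqrt d\,Ar$, one peak is maximal on $B(z,Ar)$. Each tested second difference is then at most $2A^2r^2+4r\le5r$, and $W$ passes. This proves the second assertion, with $C_1=4\sqrt d\,A+2d$.

Now suppose that $G(z)\le(2d+4)r$. Label the two highest peaks at $z$ so that $\partial_i(f_j-f_{j'})(z)\ge\lambda$ for some $i$. Then
$$
\begin{aligned}
F(z+Are_i)+F(z-Are_i)&\ge f_j(z+Are_i)+f_{j'}(z-Are_i)\\
&\ge2F(z)-(2d+4)r+\lambda Ar-2A^2r^2\\
&\ge2F(z)+10r .
\end{aligned}
$$
The tested second difference is at least $6r$, so $W$ fails. A passing cube therefore has $G(z)>(2d+4)r$, and hence $G\ge4r$ on $W$.

**(iii)** The peak $j$ is within $\mu/4$ of $F$ at $x$, so the margin condition supplies a vector $v$. Put $c=\mu/(32\sqrt d)$, and let $z\in B(x+rv,cr)$.

If $j'\ne j$ is within $\mu/2$ of $F$ at $x$, Taylor's theorem gives
$$
(f_j-f_{j'})(z)\ge\Gamma_j(x)+\frac{\mu r}2-4\sqrt d\,cr-8dr^2\ge\Gamma_j(x)+cr,
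$$
provided that $r_0\le\mu/(64d)$. For every other $j'$, we have $(f_j-f_{j'})(x)\ge\mu/4$. So
$$
(f_j-f_{j'})(z)\ge\mu/4-8\sqrt d\,r\ge\mu/8+cr
$$
after decreasing $r_0$ if necessary. The balls lie in $Q'$ because $2r_0\le1/4$.

**(iv)** Choose $K\ge1$ with $cK/2>\max\{\sqrt d,\,C_1+4\}$, and apply (iii) with $r=Kh/2$. Its hypothesis holds because $4h\le4r_0\le\mu/8$. The ball lies in $B(x,Kh)$ and contains a dyadic cube of side $h$ through its centre. On this ball, $\Gamma_j\ge-4h+cKh/2>C_1h$. ∎
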